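\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{On the Number of Outliers that a Bayes Posterior\\ can Survive in Fixed-design Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single outlier can destroy the ordinary posterior. We ask how accurately the posterior of the clean data can be recovered after an adversary, who sees the data, has replaced $k$ responses. For the normal linear model with known error variance and a flat or normal prior, we determine up to absolute constants the minimax total variation error for the marginal posterior of the least favourable linear contrast. The result holds for every sample size, dimension, design and $k$. Under the flat prior it follows that a fully efficient Bernstein--von Mises theorem can be retained for every contrast, with known or unknown variance, if and only if every set of $k^2$ observations carries a vanishing fraction of the information in every direction. For $k=1$ this is Huber's leverage condition. For normal random designs with $p$ covariates it reads $p=o(n)$ and $k=o(\sqrt n)$. The optimal order is attained by a trimmed posterior, built separately for each contrast. Its sensitivity bound, and also our lower bound, hold for general independent non-homogeneous observations. The trimmed posterior involves an exhaustive search; under the flat prior a polynomial-time estimator loses a factor $\sqrt{\log n}$. The $k^2$ condition is also necessary and sufficient in logistic regression of fixed dimension with a flat prior, bounded linear predictors and vanishing leverages.
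\end{abstract}

\section{Introduction}\label{SEC:intro}

When observations are independent but non-homogeneous (INH), some of them are more informative than others, and the harm done by outliers depends on where they fall. Let $X_1,\ldots,X_n$ be independent, with model densities $f_{i,\theta}$ that share a parameter $\theta$. The leading example is regression on fixed covariates $z_1,\ldots,z_n\in\mathbb{R}^p$. Given a prior $\pi$, the ordinary posterior has density proportional to $\pi(\theta)\prod_i f_{i,\theta}(x_i)$. It is efficient at the model, but in normal regression one wrong response can move it arbitrarily far.

A common remedy is to change the likelihood. The $R^{(\alpha)}$-posterior of Ghosh and Basu \cite{GB16} has density proportional to
\begin{equation}\label{EQ:Ralpha}
\pi(\theta)\exp\sum_{i=1}^n\left[\frac{f_{i,\theta}^\alpha(x_i)-1}{\alpha}-\frac{1}{1+\alpha}\int f_{i,\theta}^{1+\alpha}\right],
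\end{equation}
with $\alpha=0$ read as the ordinary posterior. Majumder, Basu and Ghosh \cite{MBG19} developed its theory in the INH set-up. They obtained a Bernstein--von Mises (BVM) theorem, which for linear regression assumes a fixed $p$ and leverages of order $1/n$. They also studied influence functions and the breakdown point; see \cite{JRBG25} for later work on breakdown. Influence functions describe infinitesimal contamination, and the breakdown point only says when an estimate stays bounded. Neither answers the practical question behind this programme: \emph{for a given design, how many observations may be wrong before it becomes impossible to draw the inference that the clean data would have given?}

In this paper we answer that question for linear contrasts in normal regression, with no restriction on the design or the dimension. Let $H$ be the hat matrix, and let $\eta(m)$ be the largest eigenvalue among its principal submatrices of order at most $m$. This is the largest fraction of the information, in any direction, that $m$ observations can carry. Under the flat prior we prove that an efficient BVM theorem can be retained for every contrast under $k$ replaced responses if and only if
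\begin{equation}\label{EQ:law}
\eta(k^2)\longrightarrow0 .
\end{equation}
This follows from a finite-sample result, Theorem \ref{THM:main}, which gives the minimax error up to absolute constants.

The square has a simple origin. The number of positive signs among $k^2$ errors fluctuates by about $k$, so the adversary can reverse $k$ of them without being detected. The harder part is to show that this is the only obstruction, even when there are many nuisance parameters and the outliers are placed after the errors have been seen. We do so by letting two players delete observations, one to raise the estimate and the other to lower it. The analysis rests on a bound for the range of all leave-$m$-out least squares estimates that is free of the factor $\sqrt{\log n}$ which a union bound would produce.

The closest earlier work is the following. Condition (\ref{EQ:law}) with $k=1$ is the condition of Huber \cite{H73} for asymptotic normality of all least squares contrasts in growing dimension. In fixed dimension, the theory of bounded influence regression and shrinking neighbourhoods \cite{KW82,H83,R94} identifies $\sqrt n$ as the critical number of outliers for regular designs. Beyhum \cite{Be20} obtains least squares efficiency under a vanishing proportion of outliers by $\ell_1$ penalization. Other robust posteriors come with efficiency at the model or with contraction rates under contamination \cite{HV14,BB20,KA26}. For random designs, Gao \cite{G20} gives minimax rates for the whole coefficient vector, and Chen et al.\ \cite{CDMM26} study robust recovery of the posterior mean. Convex programmes that correct gross errors under conditions on submatrices of $H$ go back to Cand\`es and Randall \cite{CR08}. We combine them with \cite{LV10} in Section \ref{SEC:compare}, but the resulting bound contains a logarithm and does not reach (\ref{EQ:law}). We know of no earlier necessary and sufficient condition for general designs.

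Our construction also has relatives. The range of an estimate under deletions is the diagnostic of Broderick, Giordano and Meager \cite{BGM20}. Interlacing sequences of extrema over subsamples are used in differential privacy \cite{FDY22,LRSS25}, and a different min--max form of trimming appears in \cite{OR23}.

Section \ref{SEC:general} introduces the trimmed posterior and gives a sensitivity bound and a lower bound for general INH models. Section \ref{SEC:linear} shows that they match in linear regression. Section \ref{SEC:BVM} derives the BVM theorems, including one for logistic regression. Section \ref{SEC:compare} treats the $R^{(\alpha)}$-posterior and computation, and Section \ref{SEC:conclusions} concludes. The proofs are in the Appendix.

\section{A Trimmed Posterior for the General INH Set-up}\label{SEC:general}

Write $\cN_k(x)$ for the set of samples that differ from $x=(x_1,\ldots,x_n)$ in at most $k$ coordinates. A \emph{procedure} $\widetilde\Pi$ is any Markov kernel from the sample to the parameter of interest. Sample spaces are standard Borel, so the suprema over $\cN_k(X)$ below are universally measurable. We put $\|P-Q\|_\TV=\sup_A|P(A)-Q(A)|$, and $\|\cdot\|$ is the Euclidean or operator norm. The letter $C$ denotes positive absolute constants, which may change from line to line.

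\subsection{Construction and Global Robustness}

Fix an integer $N\geq1$, the trimming level. Let $t$ be a real function of the sets $S\subseteq\{1,\ldots,n\}$ with $|S|\leq 3N$, and put $\osc(t)=\max t-\min t$. One should think of $t(S)$ as an estimate computed without the observations in $S$. Define
\begin{equation}\label{EQ:game}
M_j(t)=\min_{|A|\leq j}\ \max_{|B|\leq 3N-j}t(A\cup B)\quad(0\leq j\leq 3N),
\qquad
\cT(t)=\frac1{2N}\sum_{j=N}^{2N-1}\big[M_j(t)-M_j(-t)\big].
\end{equation}
If $t(S)$ is the mean of the remaining observations, then $\cT(t)$ is an average of trimmed means. In general $\cT$ is nondecreasing in each value $t(S)$ and is positively homogeneous. It also satisfies $\cT(-t)=-\cT(t)$ and $\cT(t+b)=\cT(t)+b$ for constant $b$. Consequently
\begin{equation}\label{EQ:Lip}
\min_S\,[t'(S)-t(S)]\leq\cT(t')-\cT(t)\leq\max_S\,[t'(S)-t(S)].
\end{equation}

Now take any INH model, any prior and any real parameter of interest. Let $q_S(\tau|x)$ be its posterior $\tau$-quantile given the observations outside $S$; these posteriors are assumed proper. The function
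$$
q^\sharp(\tau|x)=\cT\big(S\mapsto q_S(\tau|x)\big),\qquad 0<\tau<1,
$$
is nondecreasing and left continuous. It is therefore the quantile function of a distribution $\Pi^\sharp(\cdot|x)$, which we call the \emph{trimmed posterior}.

\begin{theorem}\label{THM:sens}
Let $t_x(S)$ be any real statistic that depends only on the coordinates of $x$ outside $S$; for instance, $t_x(S)=q_S(\tau|x)$. For every $x$, every $k\leq N$ and every $\tilde x\in\cN_k(x)$,
$$
\min t_x\leq\cT(t_{\tilde x})\leq\max t_x
\qquad\mbox{and}\qquad
|\cT(t_{\tilde x})-\cT(t_x)|\leq\frac kN\osc(t_x).
$$
\end{theorem}

Thus $N$ outliers cannot cause breakdown. Moreover, the effect of $k$ arbitrary replacements is at most the fraction $k/N$ of the range obtained by merely deleting clean observations.

\subsection{A Lower Bound for All Procedures}

In a regular model a standardized marginal posterior is approximately normal with unit variance, and its centre is a sum of independent terms. The next result limits how well such a target can be recovered.

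\begin{theorem}\label{THM:lower}
Let $X_1,\ldots,X_n$ be independent, let $X'$ be an independent copy of $X$, and let $\psi_1,\ldots,\psi_n$ be measurable real functions. For $k\geq1$ put
$$
\rho^2=\max_{|S|\leq k^2}\sum_{i\in S}\big[\psi_i(X_i)-\psi_i(X_i')\big]^2 .
$$
Then every procedure, even one that uses the law of $X$, satisfies
$$
E\sup_{\tilde x\in\cN_k(X)}\Big\|\widetilde\Pi(\cdot|\tilde x)-N\Big(\sum_i\psi_i(X_i),1\Big)\Big\|_\TV\geq10^{-6}\,E\min(1,\rho).
$$
\end{theorem}

\section{The Minimax Error in Fixed-design Linear Regression}\label{SEC:linear}

Let $X=Z\beta+\sigma g$, where $Z$ is a fixed $n\times p$ matrix, $g\sim N_n(0,I)$ and $\sigma>0$ is known. We consider two kinds of prior.
\begin{itemize}
\item[(P1)] The prior is flat and $Z$ has rank $p$. We put $J=Z^TZ$. Expectations are taken at a fixed $\beta$ and then maximized over $\beta$.
\item[(P2)] The prior is $N_p(0,\sigma^2\Gamma)$ with $\Gamma$ positive definite, and $Z$ is arbitrary. We put $J=Z^TZ+\Gamma^{-1}$. Expectations are taken with $\beta$ drawn from the prior.
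\end{itemize}
Case (P2) allows $p>n$. It includes Gaussian process regression, because only finitely many linear functionals of the process are involved. For a contrast $c^T\beta$, with any $c\neq0$, the ordinary posterior is
$$
\Pi_c(\cdot|x)=N\big(T_c(x),\sigma^2s_c^2\big),\qquad T_c(x)=c^TJ^{-1}Z^Tx,\qquad s_c^2=c^TJ^{-1}c .
$$
We denote its trimmed version by $\Pi_c^\sharp$ and the median of $\Pi_c^\sharp$ by $T_c^\sharp$. This median is $\cT$ applied to the leave-$S$-out posterior means, so it does not involve $\sigma$. The minimax error for the least favourable contrast is
$$
\mathcal{R}_k=\sup_{c\neq0}\ \inf_{\widetilde\Pi}\ E\sup_{\tilde x\in\cN_k(X)}\big\|\widetilde\Pi(\cdot|\tilde x)-\Pi_c(\cdot|X)\big\|_\TV .
$$

Put $\mathcal{E}=\{Zb:b^TJb\leq1\}$ and define
$$
\eta(m)=\max_{u\in\mathcal{E}}\ \max_{|S|\leq m}\sum_{i\in S}u_i^2,
\qquad
\lambda^2(m)=\max_{u\in\mathcal{E}}\ E\max_{|S|\leq m}\sum_{i\in S}u_i^2g_i^2 .
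$$
The first is the quantity of Section \ref{SEC:intro} for $H=ZJ^{-1}Z^T$. Both $\eta$ and $\lambda^2$ are nondecreasing, subadditive and at most one. They are related by
\begin{equation}\label{EQ:etalambda}
\eta(m)\leq\lambda^2(m)\leq2\eta(m)\log\frac e{\eta(m)} .
\end{equation}
The left inequality is immediate. For the right one use $g_i^2\leq r+(g_i^2-r)_+$ and $E(g_i^2-r)_+\leq2e^{-r/2}$, with $r=2\log(1/\eta(m))$.

The following is our main result.

\begin{theorem}\label{THM:main}
There are absolute constants $\eta_0>0$ and $C$ such that the following hold under (P1) or (P2), for all $n$, $p$ and $Z$.
\begin{itemize}
\item[(a)] If the trimming level satisfies $\eta(N)\leq\eta_0$, then for every $c\neq0$ and $0\leq k\leq N$,
\begin{align}
\Big(E\sup_{\tilde x\in\cN_k(X)}|T_c^\sharp(\tilde x)-T_c(X)|^2\Big)^{1/2}&\leq C\sigma s_c\Big(1+\frac k{\sqrt N}\Big)\lambda(N),\label{EQ:centre}\\
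E\sup_{\tilde x\in\cN_k(X)}\big\|\Pi_c^\sharp(\cdot|\tilde x)-\Pi_c(\cdot|X)\big\|_\TV&\leq C\Big(1+\frac k{\sqrt N}\Big)\lambda(N).\label{EQ:tv}
\end{align}
\item[(b)] For every $k\geq1$,
$$
C^{-1}\lambda(k^2)\leq\mathcal{R}_k\leq C\lambda(k^2).
$$
The lower bound holds even at each fixed value of $\beta$.
\end{itemize}
\end{theorem}

So the trimmed posterior with $N=k^2$ has the minimax order whenever $\eta(k^2)\leq\eta_0$. Otherwise the minimax error is bounded below by an absolute constant.

\begin{remark}\label{REM:joint}
\rm Any $q$ linearly independent contrasts can be transformed linearly so that their posterior covariance is $\sigma^2I_q$. Centre a normal law with this covariance at the $q$ trimmed medians, with $N=k^2$. If $\eta(k^2)\leq\eta_0$, then by (\ref{EQ:centre}) it recovers their joint posterior with expected error at most $C\sqrt q\,\lambda(k^2)$.
\end{remark}

\begin{remark}\label{REM:nonnormal}
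\rm Under (P1), the bound (\ref{EQ:centre}) remains true if the error vector is $\sigma\varphi(g)$ for an unknown odd 1-Lipschitz map $\varphi:\mathbb{R}^n\to\mathbb{R}^n$. This allows, for example, normal errors with unequal variances at most $\sigma^2$. The proof is given with that of the theorem.
\end{remark}

\section{Asymptotic Normality under Contamination}\label{SEC:BVM}

We now let the design, its dimension $p_n$ and the number of outliers $k_n\geq1$ vary with $n$ in an arbitrary way. A \emph{contamination scheme} is a rule that produces some $\widetilde X\in\cN_{k_n}(X)$. It may be randomized and may depend on $X$ and $\beta$.

\begin{theorem}\label{THM:BVM}
In the normal linear model with prior (P1), the following are equivalent.
\begin{itemize}
\item[(i)] $\eta_n(k_n^2)\to0$.
\item[(ii)] For every sequence of contrasts $c=c_n$ there are procedures $\widetilde\Pi_n$ such that, under every sequence $\beta_n$,
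$$
\sup_{\tilde x\in\cN_{k_n}(X)}\big\|\widetilde\Pi_n(\cdot|\tilde x)-N\big(T_c(X),\sigma^2s_c^2\big)\big\|_\TV\xrightarrow{\mathcal P}0 .
$$
\item[(iii)] For every sequence of contrasts there are estimators $\widetilde T_n$ such that, under every sequence $\beta_n$ and every contamination scheme,
$$
\big(\widetilde T_n(\widetilde X)-c^T\beta_n\big)/(\sigma s_c)\xrightarrow{\mathcal D}N(0,1).
$$
\end{itemize}
Under (i) one may take $\widetilde\Pi_n=\Pi_c^\sharp$ and $\widetilde T_n=T_c^\sharp$ with $N=k_n^2$. If $\sigma$ is unknown, one may take $\widetilde\Pi_n=N(T_c^\sharp,(\sigma^\sharp s_c)^2)$, where $\sigma^\sharp$ is $\cT$ applied to the leave-$S$-out residual standard deviations.
\end{theorem}

Statement (iii) makes no reference to the clean posterior. Hence (i) is needed even if one only wants an estimator that keeps the efficient normal limit.

The sum of the $m$ largest leverages $H_{ii}$ lies between $\eta(m)$ and $p\,\eta(m)$. By Remark \ref{REM:joint}, when $p$ is bounded the joint posterior of $\beta$ can therefore be recovered \emph{if and only if the sum of the $k_n^2$ largest leverages tends to zero}.

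\bigskip\noindent
\textbf{Example \ref{SEC:BVM}.1 [Balanced designs and the one-way layout]:}\\
Under (P1), averaging gives $\eta(m)\geq\max(p,m)/n$ for $1\leq m\leq n$. If the leverages are $O(1/n)$, as in \cite{MBG19}, then $\eta(m)=O(m/n)$, and (i) says exactly that $k_n=o(\sqrt n)$.

In a one-way layout whose smallest cell has $n_*$ observations, $\eta(m)=\min(1,m/n_*)$. Taking $u$ constant on that cell shows that the right side of (\ref{EQ:etalambda}) gives the order of $\lambda^2$. Hence, for $k^2\leq n_*$ and any number of cells,
$$
\mathcal{R}_k\asymp\frac k{\sqrt{n_*}}\sqrt{\log\frac{en_*}{k^2}} .
$$
\hfill$\square$

\bigskip\noindent
\textbf{Example \ref{SEC:BVM}.2 [Many normal covariates]:}\\
Let the rows of $Z$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ nonsingular and $p\leq n/4$, and condition on $Z$. Since $\eta$ depends only on the column space, we may take $\Sigma=I$. The usual bounds for extreme singular values \cite{V18}, with a union bound over sets of $m$ rows, show that for any sequence $1\leq m\leq n$,
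$$
\eta(m)\leq C\,\frac{p+m\log(en/m)}n
$$
with probability tending to one. So (i) holds in probability if and only if $p_n=o(n)$ and $k_n=o(\sqrt n)$. There is no logarithmic loss, and no condition links $p_n$ to $k_n$.

Theorem \ref{THM:main}(a) also applies to a constant fraction of outliers. There is an absolute $\gamma>0$ such that, for $p\leq\gamma n$ and $N=\lfloor\gamma n\rfloor$, we have $\eta(N)\leq\eta_0$ with probability tending to one. For all $k\leq N$, the root mean squared error of $T_c^\sharp$ as an estimator of $c^T\beta$ is then at most $C\sigma s_c(1+k/\sqrt n)$.
\hfill$\square$

\bigskip
The same condition governs logistic regression in fixed dimension. Since the responses are bounded, a simpler procedure suffices there.

\begin{theorem}\label{THM:logit}
Let the $X_i$ be independent Bernoulli variables with log-odds $z_i^T\beta_0$, where $p$ is fixed, $Z$ has rank $p$ and $\max_i|z_i^T\beta_0|$ is bounded in $n$. Let $\Pi(\cdot|x)$ be the posterior of $\beta$ under the flat prior. Define $\eta_n$ as under (P1), and assume $\eta_n(1)\to0$. Then $\Pi(\cdot|X)$ is proper with probability tending to one. Procedures satisfying
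$$
\sup_{\tilde x\in\cN_{k_n}(X)}\|\widetilde\Pi_n(\cdot|\tilde x)-\Pi(\cdot|X)\|_\TV\xrightarrow{\mathcal P}0
$$
exist if and only if $\eta_n(k_n^2)\to0$. In that case one may use the ordinary posterior after discarding the $k_n^2$ observations of largest leverage.
\end{theorem}

\section{Comparison with the $R^{(\alpha)}$-Posterior, and Computation}\label{SEC:compare}

The $R^{(\alpha)}$-posterior limits the effect of a large residual, but not that of a large covariate. It can therefore fail when (\ref{EQ:law}) holds, however $\alpha\in[0,1]$ is chosen.

\begin{proposition}\label{PROP:DPD}
In the normal linear model let $p=1$, $\sigma=1$, $\beta=0$ and $k_n=\lfloor n^{1/3}\rfloor$. Let $z_i=n^{1/4}$ for $i\leq k_n$ and $z_i=1$ otherwise. Then condition (i) of Theorem \ref{THM:BVM} holds. Take any $\alpha_n\in[0,1]$ and any proper priors, and let $\Pi_n^R$ be the law of $\|z\|\beta$ under (\ref{EQ:Ralpha}). Let $G_n$ be any normal laws, depending on $X$, whose means and log-variances are bounded in probability. Then $\sup_{\tilde x\in\cN_{k_n}(X)}\|\Pi_n^R(\cdot|\tilde x)-G_n\|_\TV$ does not tend to zero in probability.
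\end{proposition}

Direct evaluation of (\ref{EQ:game}) takes time exponential in $N$. At the price of a logarithm it can be replaced by two convex programmes. Assume (P1), and put $a=ZJ^{-1}c$ and $\eta=\eta(k^2)$. Let $\bar a$ and $\hat o(\tilde x)$ solve, respectively,
$$
\min\big\{\|v\|:Hv=a,\ \|v\|_\infty\leq2s_c\sqrt\eta/k\big\},
\qquad
\min\big\{\|o\|_1:\|(I-H)(\tilde x-o)\|_\infty\leq2\sigma\sqrt{\log n}\big\}.
$$
The first is a Kashin representation in the sense of \cite{LV10}, and the second is the decoder of \cite{CR08}. The number $\eta$ is an input to the first programme.\begin{proposition}\label{PROP:LP}
Under (P1), let $k\geq1$ and $\eta\leq1/6$. With probability at least $1-2/n$, for all $\tilde x\in\cN_k(X)$,
$$
|\bar a^T(\tilde x-\hat o(\tilde x))-T_c(X)|\leq36\,\sigma s_c\sqrt{\eta\log n}.
$$
The same is true if $\eta$ is replaced throughout by any known upper bound on $\eta(k^2)$ that is at most $1/6$.
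\end{proposition}

\section{Conclusions}\label{SEC:conclusions}

For contrasts in normal regression, we have found the order of the unavoidable error that $k$ wrong responses cause in the posterior. It is governed by the $k^2$ most informative observations, whatever the design and the dimension. This yields a necessary and sufficient condition under which robustness costs nothing asymptotically.

Some questions remain open. Our procedure depends on the contrast, and we have not found the minimax error for the joint posterior of a growing number of coefficients. Theorems \ref{THM:sens} and \ref{THM:lower} hold for all INH models, but we have shown that they match only in the linear model, and our logistic result needs a fixed dimension. Finally, we do not know whether the exact condition (\ref{EQ:law}) can be reached in polynomial time in all dimensions.

\appendix
\section{Proof of Theorem \ref{THM:sens}}

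Write $t=t_x$ and $t'=t_{\tilde x}$. Let $R$ be the set of changed coordinates, so that $|R|\leq k$ and $t(S)=t'(S)$ whenever $S\supseteq R$. Let $j+k\leq3N$, and let $A$ attain the minimum in $M_j(t)$. For every $B$ with $|B|\leq3N-j-k$,
$$
t'\big((A\cup R)\cup B\big)=t\big(A\cup(R\cup B)\big)\leq M_j(t).
$$
Hence $M_{j+k}(t')\leq M_j(t)$. The same holds with $t$ and $t'$ interchanged, so
\begin{equation}\label{EQ:interlace}
M_{j+k}(t)\leq M_j(t')\leq M_{j-k}(t),\qquad N\leq j\leq2N-1 .
\end{equation}
Every $M_j(t)$ lies in $[\min t,\max t]$. Therefore so does $M_j(t')$ for these $j$. Also
$$
\sum_{j=N}^{2N-1}\big[M_{j-k}(t)-M_j(t)\big]=\sum_{j=N-k}^{N-1}\big[M_j(t)-M_{j+N}(t)\big]\leq k\osc(t),
$$
and likewise $\sum_{j=N}^{2N-1}[M_j(t)-M_{j+k}(t)]\leq k\osc(t)$. By (\ref{EQ:interlace}), the sums of $M_j(t')$ and of $M_j(t)$ differ by at most $k\osc(t)$. Applying the same argument to $-t$ and $-t'$ and averaging proves both assertions.

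\section{Proof of Theorem \ref{THM:lower}}

Label each pair $X_i,X_i'$ as $X_i^+,X_i^-$ so that $d_i=\psi_i(X_i^+)-\psi_i(X_i^-)\geq0$. If $\epsilon$ is a vector of independent fair signs, then $X^\epsilon=(X_i^{\epsilon_i})_i$ has the law of $X$. We argue conditionally on the pairs and may assume $\rho>0$.

Let $S$ attain the maximum defining $\rho$. Put $b_i=d_i/\rho$ on $S$ and $b_i=0$ elsewhere. Then $\sum b_i^2=1$ and $\sum b_i\leq k$. Independently for each $i$, let $(\epsilon_i',\epsilon_i'')$ equal $(+,-)$ with probability $b_i$, and each of $(+,+)$ and $(-,-)$ with probability $(1-b_i)/2$. The laws of $\epsilon'$ and $\epsilon''$ have densities $\prod_i(1\pm b_i\epsilon_i)$ with respect to that of $\epsilon$. Each density has second moment $\prod_i(1+b_i^2)\leq e$.

Let $I_i=1\{\epsilon_i'\neq\epsilon_i''\}$ and $W=\big(\sum b_iI_i\big)1\{\sum I_i\leq2k\}$. By independence and Markov's inequality,
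$$
EW=\sum_ib_i^2\,P\Big(\sum_{j\neq i}I_j<2k\Big)\geq\frac12,
\qquad
EW^2\leq1+\sum_ib_i^3\leq2 .
$$
The Cauchy--Schwarz inequality now gives $P(W\geq1/4)\geq1/32$.

On this event $X^{\epsilon'}$ and $X^{\epsilon''}$ differ in at most $2k$ places, so some $\tilde x$ lies in the $k$-neighbourhood of both. The centres of their two normal targets differ by at least $\rho/4$. With $\rho_1=\min(1,\rho)$, the targets are thus at distance at least $2\Phi(\rho_1/8)-1\geq\rho_1/11$.

Let $A$ be the set of sign vectors $\epsilon$ for which the supremum in the theorem, evaluated at $X^\epsilon$, is at least $\rho_1/22$. By the triangle inequality, $W\geq1/4$ forces $\epsilon'\in A$ or $\epsilon''\in A$. By Cauchy--Schwarz again,
$$
\frac1{32}\leq P(\epsilon'\in A)+P(\epsilon''\in A)\leq2\sqrt{e\,P(\epsilon\in A)} .
$$
So the conditional expectation of the supremum is at least $\rho_1/(22\cdot4096\,e)\geq10^{-6}\rho_1$. Averaging over the pairs completes the proof.

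\section{Proof of Theorem \ref{THM:main}}

\subsection{Standard Tools}

For a finite set $\cD$ of vectors and a standard normal vector $g$, put $w(\cD)=E\max_{d\in\cD}d^Tg$. We use three facts; see \cite{T14,V18}.
\begin{itemize}
\item[(G1)] \emph{Gaussian concentration.} If $F$ is $\ell$-Lipschitz, then $\mathrm{Var}\,F(g)\leq\ell^2$ and $Ee^{s(F(g)-EF(g))}\leq e^{s^2\ell^2/2}$ for all real $s$.
\item[(G2)] \emph{Sudakov--Fernique inequality.} If $\phi$ is $\ell$-Lipschitz on $\cD$, then $w(\phi(\cD))\leq\ell\,w(\cD)$.
\item[(G3)] \emph{Majorizing measure theorem.} There are sets $\cD_j\subseteq\cD$ with $|\cD_0|=1$ and $|\cD_j|\leq2^{2^j}$ such that
$$
\max_{d\in\cD}\sum_{j\geq0}2^{j/2}\operatorname{dist}(d,\cD_j)\leq Cw(\cD).
$$
As a consequence, $E\max_{d\in\cD}d^TY\leq Cw(\cD)$ whenever $Ee^{v^TY}\leq e^{\|v\|^2/2}$ for all $v$.
\end{itemize}

\subsection{The Leave-$S$-out Posteriors}

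By rescaling, assume $\sigma=s_c=1$. Under (P2), append the rows of $\Gamma^{-1/2}$ to $Z$, append $p$ zeros to $X$, and append $-\Gamma^{-1/2}\beta$ to $g$. After this change, in both cases $J=Z^TZ$ and $X=Z\beta+g$ with $g$ standard normal, and the posterior is the one given by a flat prior. We keep this convention in the proof of part (a). The sets $S$ always lie in $\{1,\ldots,n\}$, so the appended rows are neither deleted nor contaminated.

Let $L$ be the column space of $Z$. Let $H$ be the orthogonal projection on $L$, and $P_S$ the projection on the coordinates in $S$. By the definition of $\eta$,
\begin{equation}\label{EQ:UP}
\|P_SH\|^2=\|HP_S\|^2=\|HP_SH\|\leq\eta(|S|).
\end{equation}
Put $m=3N$ and $\eta=\eta(m)\leq3\eta_0$. We may assume $\eta\leq1/2$. For $|S|\leq m$ define
$$
a=ZJ^{-1}c,\qquad d_S=Z\big(Z^T(I-P_S)Z\big)^{-1}c\in L,\qquad a_S=(I-P_S)d_S .
$$
The inverse exists by (\ref{EQ:UP}), and $\|a\|=1$. The posterior of $c^T\beta$ given the observations outside $S$ is $N(a_S^Tx,\|a_S\|^2)$. Since $Z^Ta_S=c$, we have $Ha_S=a$. This gives
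\begin{equation}\label{EQ:fixed}
d_S=a+HP_Sd_S,\qquad a_S=a-(I-H)P_Sd_S .
\end{equation}
The first identity and (\ref{EQ:UP}) yield $\|d_S\|\leq(1-\eta)^{-1}\leq2$. Further, $\|a_S\|^2=a_S^Td_S=a^Td_S$, and $a_S-a$ is orthogonal to $L$. Therefore
\begin{equation}\label{EQ:norms}
1\leq\|a_S\|^2\leq(1-\eta)^{-1},\qquad\|a_S-a\|^2=\|a_S\|^2-1\leq2\eta .
\end{equation}

\subsection{The Range under Deletion}

The next lemma is the main step. Its proof uses (\ref{EQ:fixed}) to bound a Gaussian width by a small multiple of itself plus a term of the required order.

\begin{lemma}\label{LEM:width}
If $\eta_0$ is a sufficiently small absolute constant, then
$$
w\big(\{a_S:|S|\leq m\}\big)\leq C\sqrt m\,\lambda(m).
$$
\end{lemma}

\noindent\emph{Proof.}
Put $\omega=\sqrt m\,\lambda(m)$, $\cD=\{d_S:|S|\leq m\}$ and $\mathcal{V}=\{P_Sd_S:|S|\leq m\}$. The difference of two elements of $\mathcal V$ has at most $2m$ nonzero coordinates. By (\ref{EQ:UP}) and subadditivity, $H$ is $\sqrt{2\eta}$-Lipschitz on $\mathcal V$. Hence (\ref{EQ:fixed}) and (G2) give
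\begin{equation}\label{EQ:contract}
w(\cD)\leq\sqrt{2\eta}\,w(\mathcal V),\qquad w(\{a_S\})\leq w(\mathcal V).
\end{equation}
We show that, conversely,
\begin{equation}\label{EQ:chain}
w(\mathcal V)\leq5\omega+C_1w(\cD)
\end{equation}
with an absolute constant $C_1$.

Consider the random seminorm
$$
G(v)=\max_{|S|\leq m}\sum_{i\in S}|v_i||g_i| .
$$
Clearly $w(\mathcal V)\leq E\max_{d\in\cD}G(d)$. For fixed $v$, the variable $G(v)$ is a $\|v\|$-Lipschitz function of $g$. For $v\in L$, the Cauchy--Schwarz inequality gives $EG(v)\leq\omega\|v\|$.

Take the sets $\cD_j$ of (G3), and let $\pi_jd$ be a point of $\cD_j$ nearest to $d$. Since $\cD$ is finite, $\pi_jd=d$ for large $j$. If $\omega<1$ put $j_0=0$. Otherwise let $j_0$ be the largest integer with $2^{j_0}\leq\omega^2$. In either case $\log|\cD_{j_0}|\leq\omega^2\log2$, so (G1) and $\|d\|\leq2$ give
$$
E\max_{d\in\cD_{j_0}}G(d)\leq2\omega+2\sqrt{2\log|\cD_{j_0}|}\leq5\omega .
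$$
Let $\xi\geq0$ be the supremum of $G(v-v')/(2^{j/2}\|v-v'\|)$ over $j>j_0$ and distinct $v\in\cD_j$, $v'\in\cD_{j-1}$. For such $j$ we have $\omega\leq2^{j/2}$. By (G1),
$$
P(\xi>1+s)\leq\sum_{j\geq1}4^{2^j}\exp(-s^22^{j-1}),\qquad s>0,
$$
and so $E\xi\leq C$. By the triangle inequality for $G$ and by (G3), every $d\in\cD$ satisfies
$$
G(d)\leq G(\pi_{j_0}d)+\xi\sum_{j>j_0}2^{j/2}\|\pi_jd-\pi_{j-1}d\|\leq\max_{d'\in\cD_{j_0}}G(d')+C\xi\,w(\cD).
$$
Maximizing over $d$ and taking expectations proves (\ref{EQ:chain}).

Now choose $\eta_0\leq1/6$ so that $C_1\sqrt{6\eta_0}\leq1/2$. Then (\ref{EQ:contract}) and (\ref{EQ:chain}) give $w(\mathcal V)\leq5\omega+w(\mathcal V)/2$. Since $w(\mathcal V)$ is finite, $w(\{a_S\})\leq w(\mathcal V)\leq10\omega$.
\hfill$\square$

\subsection{Proof of Part (a) and of Remark \ref{REM:nonnormal}}

Since $(a_S-a)^TZ\beta=0$, we have
$$
T_c^\sharp(X)-T_c(X)=F(g),\qquad\mbox{where }F(g)=\cT\big(S\mapsto(a_S-a)^Tg\big).
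$$
The function $F$ is odd, so $EF(g)=0$. By (\ref{EQ:Lip}) and (\ref{EQ:norms}) it is $\sqrt{2\eta}$-Lipschitz. Hence $EF(g)^2\leq2\eta$.

The range $O(g)=\osc(S\mapsto(a_S-a)^Tg)$ is $2\sqrt{2\eta}$-Lipschitz. Its mean is $2w(\{a_S\})\leq C\sqrt N\lambda(N)$, by Lemma \ref{LEM:width} and subadditivity. Since $\eta\leq3\lambda^2(N)$, (G1) gives $EO(g)^2\leq CN\lambda^2(N)$. By Theorem \ref{THM:sens},
$$
\sup_{\tilde x\in\cN_k(X)}|T_c^\sharp(\tilde x)-T_c(X)|\leq|F(g)|+\frac kNO(g),
$$
and (\ref{EQ:centre}) follows.

In the setting of Remark \ref{REM:nonnormal}, $F\circ\varphi$ is still odd, and the Lipschitz bounds for $F$ and $O$ also hold for $F\circ\varphi$ and $O\circ\varphi$. By (G1), the vector $Y=\varphi(g)$ satisfies the hypothesis in the last sentence of (G3). So $EO(Y)\leq Cw(\{a_S\})$, and the same argument applies.

To prove (\ref{EQ:tv}), fix any $\tilde x$. The trimmed posterior is the law of $T_c^\sharp(\tilde x)+f(\zeta)$, where $\zeta\sim N(0,1)$ and
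$$
f(y)=\cT\big(S\mapsto a_S^T\tilde x+\|a_S\|y\big)-T_c^\sharp(\tilde x).
$$
We have $f(0)=0$. By (\ref{EQ:Lip}) and (\ref{EQ:norms}), all difference quotients of $f$ lie in $[1,(1-\eta)^{-1/2}]$. Thus $|f^{-1}(y)|\leq|y|$, and the density of $f(\zeta)$ is almost everywhere at least $\sqrt{1-\eta}$ times that of $\zeta$. Their laws are therefore at distance at most $\eta$, and
$$
\|\Pi_c^\sharp(\cdot|\tilde x)-\Pi_c(\cdot|X)\|_\TV\leq\eta+|T_c^\sharp(\tilde x)-T_c(X)|/\sqrt{2\pi}.
$$
Together with (\ref{EQ:centre}) and $\eta\leq3\lambda(N)$, this proves (\ref{EQ:tv}).

\subsection{Proof of Part (b)}

If $\eta(k^2)\leq\eta_0$, the upper bound is (\ref{EQ:tv}) with $N=k^2$. Otherwise it follows from $\mathcal R_k\leq1$ and $\lambda(k^2)\geq\sqrt{\eta_0}$.

For the lower bound we return to the original $Z$. Choose $b$ with $b^TJb=1$ such that $u=Zb$ attains the maximum in $\lambda^2(k^2)$, and put $c=Jb$. Then $\Pi_c(\cdot|x)=N(u^Tx,1)$. Fix any $\beta$ and apply Theorem \ref{THM:lower} with $\psi_i(x_i)=u_ix_i$. The variable $\rho$ has the law of $\sqrt2\rho_0$, where
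$$
\rho_0^2=\max_{|S|\leq k^2}\sum_{i\in S}u_i^2g_i^2,\qquad E\rho_0^2=\lambda^2(k^2)\leq1 .
$$
Now $\rho_0$ is $\|u\|_\infty$-Lipschitz in $g$, and $E\rho_0\geq\sqrt{2/\pi}\,\|u\|_\infty$. By (G1), $\lambda^2(k^2)\leq3(E\rho_0)^2$. The Paley--Zygmund inequality then gives $P(\rho_0\geq E\rho_0/2)\geq1/12$. Hence $E\min(1,\rho)\geq\lambda(k^2)/(24\sqrt3)$, which completes the proof.

\section{Proofs for Section \ref{SEC:BVM}}

\subsection{Proof of Theorem \ref{THM:BVM}}

Total variation is bounded, so its convergence to zero in probability and in mean are the same. Theorem \ref{THM:main} and (\ref{EQ:etalambda}) therefore show that (i) and (ii) are equivalent. Since $T_c(X)\sim N(c^T\beta,\sigma^2s_c^2)$, the bound (\ref{EQ:centre}) shows that (i) implies (iii).

Suppose that (i) fails, and take $\sigma=1$. Along a subsequence there are unit vectors $u$ in the column space of $Z$, and sets $S$ with $|S|\leq k^2$, such that $\|P_Su\|^2\geq\delta>0$. Put $c=Z^Tu$, so that $s_c=1$. We compare $\beta=0$ with the parameter for which $Z\beta=\tau u$ and $c^T\beta=\tau$, where $\tau>0$ is fixed.

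Under the second parameter, couple $X$ with $Y\sim N(\tau(I-P_S)u,I)$, maximally and independently in each coordinate. The number $D$ of disagreements has mean at most $\tau\|P_Su\|_1/\sqrt{2\pi}\leq\tau k/\sqrt{2\pi}$. Therefore
$$
P(D>k)\leq\frac{ED(D-1)}{k(k+1)}\leq\frac{(ED)^2}{k^2}\leq\frac{\tau^2}{2\pi}.
$$
Let $\widetilde X=Y$ if $D\leq k$, and $\widetilde X=X$ otherwise. The distance between the law of $\widetilde X$ and the clean law at $\beta=0$ is at most $\tau\sqrt{(1-\delta)/(2\pi)}+\tau^2/(2\pi)$. If (iii) held, the event $\{\widetilde T_n>\tau/2\}$ would give
$$
2\Phi(\tau/2)-1\leq\frac{\tau\sqrt{1-\delta}}{\sqrt{2\pi}}+\frac{\tau^2}{2\pi}.
$$
This is false for small $\tau$. Hence (iii) implies (i).

It remains to treat unknown $\sigma$. Under (i), both $p$ and $N=k^2$ are $o(n)$, by the first inequality of Example \ref{SEC:BVM}.1. For the clean data, the leave-$S$-out residual variance $\hat\sigma_S^2$ has law $\sigma^2\chi^2_\nu/\nu$ with $\nu=n-p-|S|\sim n$. There are $e^{o(n)}$ sets with $|S|\leq3N$, and $P(|\chi^2_\nu/\nu-1|>y)\leq2e^{-\nu y^2/8}$ for $0<y<1$. Thus $\max_S|\hat\sigma_S/\sigma-1|\to0$ in probability. By the first assertion of Theorem \ref{THM:sens}, $\sigma^\sharp(\tilde x)/\sigma\to1$ in probability, uniformly over $\cN_k(X)$. With (\ref{EQ:centre}), this proves the last statement.

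\subsection{Proof of Theorem \ref{THM:logit}}

Here constants may depend on $p$ and on the bound for $|z_i^T\beta_0|$. Let $\mu_i=EX_i$ and $F_n=\sum\mu_i(1-\mu_i)z_iz_i^T$. This matrix is bounded above and below by constant multiples of $Z^TZ$. Put $w_i=F_n^{-1/2}z_i$ and $t=F_n^{1/2}(\beta-\beta_0)$, so that $\|w_i\|^2=O(H_{ii})$ uniformly in $i$.

If the observations in a set $D$ are discarded, the log-likelihood is, up to a constant,
$$
t^T\Delta_D(x)-K_D(t),\qquad\Delta_D(x)=\sum_{i\notin D}w_i(x_i-\mu_i).
$$
Here $K_D$ is convex, nonnegative and nonrandom, with $K_D(0)=0$. Suppose that $\sum_{i\in D}H_{ii}\to0$. Since $\sum\|w_i\|^3\to0$, Taylor's theorem gives $K_D(t)\to\|t\|^2/2$ uniformly on compact sets. By convexity, for each $M>0$ and all large $n$, we have $K_D(t)\geq(M+1)\|t\|$ whenever $\|t\|\geq2M+4$. By dominated convergence, the posterior of $t$ is proper and is at distance $o(1)$ from $N_p(\Delta_D(x),I)$, uniformly over all $x$ with $\|\Delta_D(x)\|\leq M$. This applies in particular to $D=\emptyset$, and $\Delta_\emptyset(X)$ is bounded in probability.

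Assume $\eta=\eta_n(k^2)\to0$, and let $D$ index the $k^2$ largest leverages. Then $\sum_{i\in D}H_{ii}\leq p\eta$, and $H_{ii}\leq p\eta/k^2$ outside $D$. Consequently
$$
E\|\Delta_D(X)-\Delta_\emptyset(X)\|^2=O(\eta),\qquad
\sup_{\tilde x\in\cN_k(X)}\|\Delta_D(\tilde x)-\Delta_D(X)\|=O(\sqrt\eta).
$$
This proves sufficiency.

Conversely, since $Z^TZ-F_n$ is positive semidefinite, there are a unit vector $v$ and a set $S$ with $|S|\leq k^2$ and $\sum_{i\in S}(v^Tw_i)^2\geq\eta$. The marginal posterior of $v^Tt$ is at distance $o_P(1)$ from $N(v^T\Delta_\emptyset(X),1)$. Apply Theorem \ref{THM:lower} with $\psi_i(x_i)=v^Tw_i(x_i-\mu_i)$. If the required procedures exist, then $\rho\to0$ in probability. But $\rho^2\leq\sum\|w_i\|^2=O(1)$, while $E\rho^2\geq2\eta\min_i\mu_i(1-\mu_i)$. Hence $\eta\to0$.

\section{Proofs for Section \ref{SEC:compare}}

\subsection{Proof of Proposition \ref{PROP:DPD}}

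We have $\|z\|^2\sim n$ and $\eta(k^2)\leq(k\sqrt n+k^2)/n\to0$. Put $b=n^{1/4}/\|z\|$, so that $b\to0$ and $kb\to\infty$. Let $\Pi^+$ and $\Pi^-$ be the pseudo-posteriors of $t=\|z\|\beta$ after the first $k$ responses have all been replaced by $+1$ or all by $-1$. By (\ref{EQ:Ralpha}), the logarithm of $d\Pi^+/d\Pi^-$ has derivative
$$
kb\,[\psi(1-bt)+\psi(1+bt)],\qquad\psi(r)=(2\pi)^{-\alpha/2}re^{-\alpha r^2/2}.
$$
This tends to infinity uniformly over $|t|\leq2$ and $\alpha\in[0,1]$. Hence, for some nonrandom $L_n\to\infty$,
$$
1\geq\Pi^+([1,2])\,\Pi^-([-2,-1])\geq L_n\,\Pi^+([-2,-1])\,\Pi^-([1,2]).
$$
So the smaller of $\Pi^+([-2,-1])$ and $\Pi^-([1,2])$ tends to zero. The masses that $G_n$ gives to these two intervals are bounded away from zero in probability, and the assertion follows.

\subsection{Proof of Proposition \ref{PROP:LP}}

Take $\sigma=s_c=1$, and let $\eta(k^2)\leq\eta\leq1/6$. We first use the iterated truncation of \cite{LV10}. Put $u_0=a$. Given $u_l$ in the column space of $Z$, let $S_l$ be the set of its coordinates that exceed $\|u_l\|\sqrt\eta/k$ in absolute value. Then $|S_l|<k^2$, so $u_{l+1}=HP_{S_l}u_l$ has norm at most $\eta\|u_l\|$. The vector $v=\sum_{l\geq0}(I-P_{S_l})u_l$ is feasible for the first programme, and $\|v\|\leq(1-\eta)^{-1}$. Hence $\|\bar a-a\|^2=\|\bar a\|^2-1\leq3\eta$.

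Put $\tau=2\sqrt{\log n}$. With probability at least $1-2/n$,
$$
\|(I-H)g\|_\infty\leq\tau\qquad\mbox{and}\qquad|(\bar a-a)^Tg|\leq\tau\sqrt{3\eta}.
$$
On this event the $k$-sparse vector $o=\tilde x-X$ is feasible for the second programme. So $h=\hat o-o$ satisfies $\|(I-H)h\|_\infty\leq2\tau$, and at least half of $\|h\|_1$ lies on the support of $o$.

Split the coordinates into blocks $B_0,B_1,\ldots$ of size $k$ (the last possibly smaller), in decreasing order of $|h_i|$, and put $r=\|P_{B_0}h\|$. Then $\|h\|_1\leq2\sqrt k\,r$ and $\sum_j\|P_{B_j}h\|\leq r+\|h\|_1/\sqrt k\leq3r$. Since $\|P_{B_0}HP_{B_j}\|\leq\eta$, we obtain $r\leq2\tau\sqrt k+3\eta r$. Therefore $\|h\|_1\leq8\tau k$, and
$$
|\bar a^T(\tilde x-\hat o)-a^TX|\leq|(\bar a-a)^Tg|+\|\bar a\|_\infty\|h\|_1\leq(\sqrt3+16)\tau\sqrt\eta\leq36\sqrt{\eta\log n}.
$$

\end{document}
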